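# A LINEAR TEST FOR THE RELAXATION SEQUENCES OF A PARALLEL PROJECTION ALGORITHM FOR GENERALIZED EXTENDED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel projection algorithm of Thakur and Varghese for a cyclic system of $m\ge2$ variational inequalities in a Hilbert space, where each component has its own relaxation sequence. The Lipschitz constants of the system define a gain $\Gamma$. Their theorem forces $\Gamma<1$ and ties the sequences together term by term. We treat the critical case $\Gamma=1$, assuming that the $i$-th sequence is bounded away from $1$ whenever the Lipschitz constant of the $i$-th update in its own variable is positive. We prove that the algorithm converges weakly for all solvable systems with the given constants if and only if one real linear recursion in $m$ variables tends to zero from every starting time. The proof gives a residual bound and explicit conditions on the sequences. For $\Gamma<1$, the corresponding exact condition is that each sequence has infinite sum. For $\Gamma>1$, no choice of sequences works for all systems.

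**Keywords:** system of variational inequalities, parallel projection algorithm, relaxation sequences, nonexpansive mapping, random walk.

**2020 AMS Subject Classification:** 47H09, 47J25, 65K15, 90C33.

## 1. Introduction

Projection methods for systems of variational inequalities with relaxed cocoercive operators were developed by Verma [19], Shang et al. [16] and Cho and Qin [7], among others. Yang et al. [20] considered a parallel method. Thakur and Varghese [17] gave a parallel method for a system of three inequalities with nine mappings, and Kim [13] treated related extended systems. Benhadid [3, 4] pointed out that Lipschitz continuity "in the first variable" has been misapplied in this literature, and proposed a corrected method.

In the algorithm of [17], each processor has its own relaxation sequence. The convergence theorem [17, Theorem 4] nevertheless couples the three sequences by inequalities at every step. Its hypotheses also make the underlying fixed point map a contraction in a suitable norm. It is natural to ask which sequences can be used, particularly when the map is only nonexpansive.

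For a nonexpansive map and a single sequence, the classical condition is $\sum\alpha_n(1-\alpha_n)=\infty$; see Groetsch [12] and Reich [15]. For blockwise updates, sufficient conditions are known for particular schedules. Tseng et al. [18] allow bounded gaps between updates for maps that are nonexpansive in the maximum norm of $\mathbb R^d$. Combettes and Pesquet [9] activate blocks at random. Chow et al. [8] update every block once in the $k$-th sweep, with the common step $k^{-1/2}$. These papers allow more general coupling between blocks than we do, but they do not characterize the admissible schedules.

Our main result, Theorem 7, gives such a characterization for cyclic systems at the critical gain $\Gamma=1$. Its sufficiency part needs the condition (H) of Section 4, which keeps certain sequences away from $1$. This condition is void for the usual cocoercive systems. For three inequalities, the theorem says that the algorithm converges weakly for every solvable system with the given constants exactly when the recursion
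$$u_{n+1}=(1-\lambda_{1,n})u_n-\lambda_{1,n}v_n,\qquad v_{n+1}=(1-\lambda_{2,n})v_n-\lambda_{2,n}w_n,\qquad w_{n+1}=(1-\lambda_{3,n})w_n-\lambda_{3,n}u_n$$
tends to zero from every starting time and value. Here each sequence $(\lambda_{i,n})_n$ is a fixed multiple of the $i$-th relaxation sequence. To our knowledge, this criterion is new. It is not the classical condition applied to each block: even $\sum_n\min_i\alpha_{i,n}(1-\alpha_{i,n})=\infty$ is insufficient (Example 12).

Two ideas in the proof come from Cominetti et al. [10], who treat a single sequence. One is to study the iteration through a pair of random walks. The other, due to Vaisman, is to combine monotonicity of the residual with a Hilbert space identity. The new step is Lemma 6, which controls the residual by the probability that one walk gains a full lap of the cycle on the other.

Theorem 8 covers $\Gamma\ne1$. Its convergence part is a standard asynchronous contraction argument in the manner of [1, 5]. We include it to complete the classification and to recover [17, Theorem 4] under weaker hypotheses.

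## 2. Preliminaries

Let $H$ be a real Hilbert space and let $m\ge2$. Component indices are integers read modulo $m$. Let $K_i\subset H$ be nonempty, closed and convex, let $\rho_i>0$, and let $g_i,h_i:H\to H$ and $T_i:H^m\to H$. We seek $x=(x_1,\dots,x_m)\in H^m$ such that, for every $i$, we have $g_i(x_i)\in K_i$ and
$$\langle\rho_iT_i(x)+g_i(x_i)-h_i(x_{i+1}),\,v-g_i(x_i)\rangle\ge0\qquad\text{for all }v\in K_i.\tag{1}$$

**Special cases.**

1. For $m=3$ and $K_i=K$, we obtain the system of [17], in the projection form [17, (4)] used in its proofs. There the arguments of $T_i$ are listed starting with $x_{i+1}$.
2. If moreover $g_i=h_i$, we obtain the system of [7]. If $g_i=h_i=I$, we obtain that of [16].
3. If $m=2$, $K_i=K$, $g_i=h_i=I$ and $T_i$ is a cocoercive function of $x_{i+1}$, we obtain the system of Ceng et al. [6].

**Lemma 1** ([2]). *Let $K\subset H$ be nonempty, closed and convex. Then $u=P_Kz$ if and only if $u\in K$ and $\langle u-z,v-u\rangle\ge0$ for all $v\in K$.*

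The solutions of (1) are therefore the fixed points of $G=(G_1,\dots,G_m)$, where
$$G_i(x)=x_i-g_i(x_i)+P_{K_i}\big[h_i(x_{i+1})-\rho_iT_i(x)\big].$$

## 3. Algorithm

For $m=3$, the following is Algorithm 1 of [17].

**Algorithm 1.** *Given $x^0\in H^m$ and numbers $\alpha_{i,n}\in[0,1]$, compute*
$$x_i^{n+1}=(1-\alpha_{i,n})x_i^n+\alpha_{i,n}G_i(x^n),\qquad i=1,\dots,m,\quad n\ge0.\tag{2}$$

**Definition 2.** Let $0\le a_i<1$ and $b_i>0$. The class $\mathcal C(a,b)$ consists of all systems (1), in all real Hilbert spaces, such that
$$\|G_i(x)-G_i(y)\|\le a_i\|x_i-y_i\|+b_i\|x_{i+1}-y_{i+1}\|\tag{3}$$
for all $x,y\in H^m$ and all $i$. The *gain* and the *effective steps* are
$$\Gamma=\prod_{i=1}^m\frac{b_i}{1-a_i},\qquad\lambda_{i,n}=(1-a_i)\alpha_{i,n}.$$

For example, (3) holds if $I-g_i$ is $a_i$-Lipschitz, $T_i$ depends only on $x_{i+1}$, and $h_i-\rho_iT_i$ is $b_i$-Lipschitz.

Put $q=\Gamma^{1/m}$, $w_1=1$ and $w_{i+1}=w_ib_i/(q(1-a_i))$, so that $w_{m+1}=w_1$. In the norms $|u|_i=w_i\|u\|$, inequality (3) becomes
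$$|G_i(x)-G_i(y)|_i\le a_i|x_i-y_i|_i+q(1-a_i)|x_{i+1}-y_{i+1}|_{i+1}.\tag{4}$$

For $z\in\mathbb C$ with $|z|=1$, put $\zeta_1=\dots=\zeta_{m-1}=1$ and $\zeta_m=z$. The *model system* $\mathcal M(z)$ is given by
$$H=K_i=\mathbb C\cong\mathbb R^2,\qquad g_i=(1-a_i)I,\qquad h_i=I,\qquad\rho_iT_i(x)=(1-b_i\zeta_i)x_{i+1}.$$
Here $G_i(x)=a_ix_i+b_i\zeta_ix_{i+1}$. Thus $\mathcal M(z)\in\mathcal C(a,b)$, and its only solution is $0$ unless $\Gamma z=1$. In the variables $u_i=w_ix_i$, Algorithm 1 for $\mathcal M(z)$ reads
$$u_i^{n+1}=(1-\lambda_{i,n})u_i^n+q\lambda_{i,n}\zeta_iu_{i+1}^n.\tag{5}$$

The *test recursion* is (5) on $\mathbb R^m$ with $q=1$ and $z=-1$. It is a signed consensus recursion of the type studied in [14]. For $m=3$, changing the sign of $u_2$ gives the form shown in the introduction.

We next attach a random walk to the effective steps. An interval $[s,t)$ means the set of steps $s,\dots,t-1$.

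**Definition 3.** The *walk from $(i,t)$* is the Markov chain $X_t,X_{t-1},\dots,X_0$ on $\mathbb Z$ defined by
$$X_t=i,\qquad X_n=X_{n+1}+\xi_n,\qquad\xi_n=\eta_{X_{n+1},n}.$$
Here the $\eta_{k,n}$, for $k\in\mathbb Z$ and $n\ge0$, are independent Bernoulli variables with means $\lambda_{k,n}$. Let $X'$ be an independent copy of $X$, with increments $\xi'_n$. For $0\le s<t$, put
$$p_i(s,t)=\mathbb P\Big(\max_{s\le n\le t}|X_n-X_n'|\ge m\Big),\qquad p(s,t)=\min_{1\le i\le m}p_i(s,t).$$
The *lap index* $\Lambda_n$ is the maximum of $\sum_kp(s_k,t_k)$ over all families of disjoint intervals $[s_k,t_k)\subset[0,n)$, with $\Lambda_0=0$.

The sequence $\Lambda_n$ is nondecreasing and depends only on the effective steps. If the two walks separate by $m$, then for each $j$ one of them has left a level congruent to $j$. A union bound gives $p(s,t)\le2\sum_{s\le n<t}\lambda_{j,n}$. Hence
$$\Lambda_n\le2\sum_{k<n}\lambda_{j,k}\qquad\text{for every }j.\tag{6}$$

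We need three lemmas. The first collects Browder's fixed point theorem, the demiclosedness principle and Opial's lemma.

**Lemma 4** ([2]). *Let $G$ be a nonexpansive self-map of a real Hilbert space.*

(i) *If $G$ maps a nonempty bounded closed convex set into itself, then $G$ has a fixed point.*

(ii) *Suppose that $G$ has a fixed point, that $x^n-Gx^n\to0$, and that $\|x^n-y\|$ converges for every fixed point $y$. Then $x^n$ converges weakly to a fixed point.*

**Lemma 5.** *Let $d_n,c_n\ge0$ with $(c_n)$ bounded, and let $\lambda_n\in[0,1]$ with $\sum\lambda_n=\infty$. If $d_{n+1}\le(1-\lambda_n)d_n+\lambda_nc_n$ for all $n$, then $\limsup d_n\le\limsup c_n$.*

*Proof.* If $c>\limsup c_n$, then $(d_{n+1}-c)^+\le(1-\lambda_n)(d_n-c)^+$ for large $n$. Hence $(d_n-c)^+\to0$. $\square$

**Lemma 6.** *Let the numbers $r_k^n\ge0$ be $m$-periodic in $k$ and satisfy*
$$r_k^{n+1}\le(1-\lambda_{k,n})r_k^n+\lambda_{k+1,n}r_{k+1}^n.\tag{7}$$
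*Put $R_n=\sum_{k=1}^mr_k^n$ and $v_n(k)=\lambda_{k,n}(1-\lambda_{k,n})(r_k^n)^2$. Then $R_n$ is nonincreasing, and for $0\le s<t$ the walk from $(i,t)$ satisfies*
$$\mathbb E\sum_{n=s}^{t-1}v_n(X_{n+1})\ge\frac12\,p_i(s,t)R_t^2.\tag{8}$$

*Proof.* Let $\ell_k^n\ge0$ be the right side of (7) minus its left side. Summing over a period gives
$$\sum_{k=1}^m\ell_k^n=R_n-R_{n+1}.\tag{9}$$
In particular, $R_n$ is nonincreasing.

For a sequence $c$ indexed by $\mathbb Z$, write $c[k,l]=\sum_{k\le j<l}c_j$ if $k\le l$, and $c[k,l]=-c[l,k]$ if $k>l$. By telescoping, for all integers $k,l$,
$$r^{n+1}[k,l]=r^n[k,l]+\lambda_{l,n}r_l^n-\lambda_{k,n}r_k^n-\ell^n[k,l].$$

Put $Z_n=r^n[X_n,X_n']$, so that $Z_t=0$. With $k=X_{n+1}$ and $l=X'_{n+1}$, we have
$$Z_n=r^n[k,l]+\xi_n'r_l^n-\xi_nr_k^n.$$
Consequently
$$Z_n-Z_{n+1}=\Delta_n+\ell^n[X_{n+1},X'_{n+1}],\qquad\Delta_n=(\xi_n'-\lambda_{l,n})r_l^n-(\xi_n-\lambda_{k,n})r_k^n.\tag{10}$$

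Given both walks at times $t,\dots,n+1$, the variables $\xi_n$ and $\xi_n'$ are independent with means $\lambda_{k,n}$ and $\lambda_{l,n}$. Thus $Y_n=\sum_{j=n}^{t-1}\Delta_j$ is a martingale as $n$ decreases from $t$ to $s$, and
$$\mathbb EY_s^2=2\,\mathbb E\sum_{n=s}^{t-1}v_n(X_{n+1}).$$

On the event defining $p_i(s,t)$, let $\tau$ be the largest $n\in[s,t]$ with $|X_n-X_n'|\ge m$. The difference of the walks changes by at most one at each step, so $|X_\tau-X'_\tau|=m$. By periodicity, $|Z_\tau|=R_\tau$.

For $\tau\le n<t$ we have $|X_{n+1}-X'_{n+1}|<m$, so (9) gives
$$\big|\ell^n[X_{n+1},X'_{n+1}]\big|\le R_n-R_{n+1}.$$
Summing (10) over these $n$, we obtain
$$|Y_\tau|\ge R_\tau-(R_\tau-R_t)=R_t.$$
Kolmogorov's maximal inequality for martingales now yields $p_i(s,t)R_t^2\le\mathbb EY_s^2$. This is (8). $\square$

## 4. Main results

At the critical gain we use the condition
$$\sup_n\alpha_{i,n}<1\quad\text{for every }i\text{ with }a_i>0.\tag{H}$$
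Under (H), let $\kappa\in(0,1]$ be the least of the numbers $(1-a_i)(1-\sup_n\alpha_{i,n})$ with $a_i>0$. If all $a_i$ vanish, put $\kappa=1$.

We measure the residual of Algorithm 1 by
$$r_i^n=\frac{|G_i(x^n)-x_i^n|_i}{1-a_i},\qquad R_n=\sum_{i=1}^mr_i^n.$$

**Theorem 7.** *Let $\Gamma=1$ and $\alpha_{i,n}\in[0,1]$. Consider the following statements.*

(a) *For every solvable system in $\mathcal C(a,b)$ and every $x^0$, Algorithm 1 converges weakly to a solution.*

(b) *For every model system $\mathcal M(z)$ with $z\ne1$ and every $x^0$, Algorithm 1 converges to $0$.*

(c) *For every $s\ge0$ and every $u^s\in\mathbb R^m$, the test recursion started at time $s$ tends to $0$.*

(d) $\Lambda_n\to\infty$.

*Then* (b), (c) *and* (d) *are equivalent, and they follow from* (a).

*If* (H) *holds, all four statements are equivalent. Under* (H) *we also have, for every system in $\mathcal C(a,b)$ and every solution $x^*$,*
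$$\kappa\,\Lambda_nR_n^2\le2\max_i|x_i^0-x_i^*|_i^2\qquad(n\ge0).\tag{11}$$

*Finally, if* (d) *holds and a system in $\mathcal C(a,b)$ has no solution, then its iterates are unbounded.*

*Proof.* Here $q=1$. Squaring (4) and using convexity gives
$$|G_i(x)-G_i(y)|_i^2\le a_i|x_i-y_i|_i^2+(1-a_i)|x_{i+1}-y_{i+1}|_{i+1}^2.\tag{12}$$
Dividing by $1-a_i$ and summing over $i$, we see that $G$ is nonexpansive in the equivalent Hilbert norm
$$\|x\|_*^2=\sum_{i=1}^m\frac{|x_i|_i^2}{1-a_i}.$$

*Step 1: the residuals satisfy* (7). By (2), we have $|x_i^{n+1}-x_i^n|_i=\lambda_{i,n}r_i^n$ and
$$G_i(x^{n+1})-x_i^{n+1}=(1-\alpha_{i,n})\big(G_i(x^n)-x_i^n\big)+G_i(x^{n+1})-G_i(x^n).$$
Take norms, apply (4) and divide by $1-a_i$. This gives
$$r_i^{n+1}\le(1-\alpha_{i,n}+a_i\alpha_{i,n})r_i^n+\lambda_{i+1,n}r_{i+1}^n,$$
which is (7). Hence Lemma 6 applies, and $R_n$ is nonincreasing.

*Step 2: proof of* (11) *under* (H). Let $x^*$ be a solution, and put
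$$d_i^n=|x_i^n-x_i^*|_i,\qquad D_n=\max_id_i^n.$$
The definition of $\kappa$ ensures that
$$\alpha_{i,n}(1-\alpha_{i,n})(1-a_i)^2\ge\kappa\lambda_{i,n}(1-\lambda_{i,n}).$$
Combine this with (12) and the identity
$$\|(1-\alpha)u+\alpha v\|^2=(1-\alpha)\|u\|^2+\alpha\|v\|^2-\alpha(1-\alpha)\|u-v\|^2.\tag{13}$$
With $v_n$ as in Lemma 6, the result is
$$(d_i^{n+1})^2\le(1-\lambda_{i,n})(d_i^n)^2+\lambda_{i,n}(d_{i+1}^n)^2-\kappa v_n(i).$$
In particular, $D_n$ is nonincreasing. Along the walk from $(i,t)$, the same inequality gives
$$\mathbb E\big(d_{X_{n+1}}^{n+1}\big)^2\le\mathbb E\big(d_{X_n}^n\big)^2-\kappa\,\mathbb Ev_n(X_{n+1}).$$
Sum over $s\le n<t$, apply (8), and take the maximum over $i$. We obtain
$$D_t^2\le D_s^2-\frac\kappa2\,p(s,t)R_t^2.\tag{14}$$
Now add (14) over disjoint intervals contained in $[0,n)$. Since $D$ and $R$ are nonincreasing, this proves (11).

*Step 3:* (d) *implies* (a) *under* (H). By (11), $R_n\to0$. For any solution $x^*$, inequality (4) gives
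$$d_i^n\le(1-a_i)r_i^n+a_id_i^n+(1-a_i)d_{i+1}^n,$$
that is, $d_i^n\le r_i^n+d_{i+1}^n$. Going around the cycle, we find
$$D_n-R_n\le d_i^n\le D_n\qquad\text{for all }i.$$
Each $d_i^n$ therefore converges to $\lim D_n$, and so $\|x^n-x^*\|_*$ converges. Lemma 4(ii) gives (a).

*Step 4:* (d) *implies* (b) *and* (c). With $q=1$, recursion (5) is itself Algorithm 1 for a model system with constants $a_i=0$, $b_i=1$ and relaxation sequences $\lambda_{i,n}$. For these constants (H) is void, so Step 3 gives (b).

At most $s$ intervals of a disjoint family meet $[0,s)$. Hence deleting the first $s$ steps lowers the lap index by at most $s$ and preserves (d). The same argument with $z=-1$ therefore gives (c).

*Step 5:* (c) *implies* (d). Let $B(s,t;z)$ be the matrix taking $u^s$ to $u^t$ in (5). Extend a vector $u$ to $\mathbb Z$ by $\tilde u_{j+lm}=z^lu_j$ for $1\le j\le m$. Then (5) becomes
$$\tilde u_k^{n+1}=(1-\lambda_{k,n})\tilde u_k^n+\lambda_{k,n}\tilde u_{k+1}^n\qquad(k\in\mathbb Z).$$
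Thus, for $1\le i\le m$ and the walk from $(i,t)$, we have $u_i^t=\mathbb E\tilde u^s_{X_s}$. Equivalently,
$$B_{ij}(s,t;z)=\sum_lz^l\,\mathbb P(X_s=j+lm).$$
It follows that
$$\sum_{j=1}^m|B_{ij}(s,t;z)|^2=\sum_{l\in\mathbb Z}z^l\,\mathbb P(X_s-X_s'=lm).\tag{15}$$

By the Cauchy–Schwarz inequality, $\mathbb P(X_s\equiv X_s'\bmod m)\ge1/m$. The terms in (15) with $l$ odd have total probability at most $p_i(s,t)$. Therefore
$$\sum_{j=1}^m|B_{ij}(s,t;-1)|^2\ge\frac1m-2p_i(s,t).$$
Under (c), for every $s$ there is $t>s$ such that the left side is at most $1/(2m)$ for all $i$. Then $p(s,t)\ge1/(4m)$. Repeating this choice on consecutive intervals proves (d).

*Step 6:* (b) *implies* (d). Suppose that $\Lambda_n$ is bounded. Then there is $s$ such that $p(s,t)\le1/2$ for all $t>s$. Otherwise there would be infinitely many disjoint intervals with $p>1/2$.

Fix $t>s$ and choose $i$ with $p_i(s,t)\le1/2$. With probability at least $1/2$, the walks from $(i,t)$ satisfy $|X_s-X'_s|<m$, and hence $|X_0-X_0'|<m+s$. By the Cauchy–Schwarz inequality, no value of $X_0-X'_0$ is more likely than $0$. Thus
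$$\mathbb P(X_0=X_0')\ge\frac1{4(m+s)}.$$

Let $N_t(z)$ be the largest absolute row sum of $B(0,t;z)$. Each step of (5) is nonexpansive in the maximum norm. Hence $N_t(z)\le1$, and $N_t(z)$ is nonincreasing in $t$. Integrating (15), with initial time $0$, over the unit circle gives
$$\frac1{2\pi}\int_0^{2\pi}N_t(e^{\mathrm i\varphi})^2\,d\varphi\ge\mathbb P(X_0=X_0')\ge\frac1{4(m+s)}\qquad(t>s).$$
By dominated convergence, $\lim_tN_t(z)>0$ on a set of positive measure, and so for some $z\ne1$. For this $z$, some column of $B(0,t;z)$ does not tend to $0$. Thus (b) fails.

Since (a) plainly implies (b), all the asserted implications are proved.

*Step 7: bounded iterates imply solvability.* Assume (d), and suppose that $L=\sup_{i,n}|x_i^n|_i$ is finite. By (6), $\sum_n\alpha_{i,n}=\infty$ for all $i$. The set
$$C=\Big\{y\in H^m:\ \limsup_n|x_i^n-y_i|_i\le L\text{ for all }i\Big\}$$
contains $0$ and is bounded, closed and convex. For $y\in C$, (2) and (4) give
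$$|x_i^{n+1}-G_i(y)|_i\le(1-\alpha_{i,n})|x_i^n-G_i(y)|_i+\alpha_{i,n}\max_j|x_j^n-y_j|_j.$$
By Lemma 5, $G(y)\in C$. Lemma 4(i) now provides a solution. $\square$

**Theorem 8.** *Let $\alpha_{i,n}\in[0,1]$.*

(i) *Let $\Gamma<1$. Every system in $\mathcal C(a,b)$ has a unique solution. Algorithm 1 converges strongly to it, for every such system and every $x^0$, if and only if $\sum_n\alpha_{i,n}=\infty$ for every $i$.*

(ii) *Let $\Gamma>1$. There are a uniquely solvable system in $\mathcal C(a,b)$ and a starting point from which Algorithm 1 fails to converge to the solution for every choice of relaxation sequences.*

*Proof.* (i) By (4), $G$ is a contraction in the norm $\max_i|x_i|_i$, with constant $\max_i(a_i+q(1-a_i))<1$. Let $x^*$ be its fixed point and put $d_i^n=|x_i^n-x_i^*|_i$. Then
$$d_i^{n+1}\le(1-\lambda_{i,n})d_i^n+q\lambda_{i,n}d_{i+1}^n,$$
so these numbers are bounded. If all the series diverge, Lemma 5 gives
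$$\limsup_nd_i^n\le q\limsup_nd_{i+1}^n\qquad\text{for all }i.$$
Since $q<1$, all these upper limits are zero.

Conversely, suppose that $\sum_n\alpha_{j,n}<\infty$ for some $j$. Take $\mathcal M(1)$ with $u^0=(1,\dots,1)$. By (5), all $u_i^n$ are positive. Choose $N$ with $\lambda_{j,k}<1$ for $k\ge N$. Then
$$u_j^n\ge u_j^N\prod_{k\ge N}(1-\lambda_{j,k})>0\qquad(n\ge N),$$
whereas the solution is $0$.

(ii) For the same model system and starting point, $q>1$ gives $u_i^n\ge1$ for all $i$ and $n$. The only solution is again $0$. $\square$

We now return to the setting of [17]. A map $T$ is *relaxed $(\phi,\psi)$-cocoercive* if
$$\langle Tu-Tv,u-v\rangle\ge-\phi\|Tu-Tv\|^2+\psi\|u-v\|^2\qquad(u,v\in H),$$
where $\phi,\psi>0$. If $T$ is also $\mu$-Lipschitz, expanding the square shows that $I-\rho T$ is Lipschitz with constant
$$\theta(\rho,T)=\sqrt{1-2\rho\psi+2\rho\phi\mu^2+\rho^2\mu^2}.$$

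The Lipschitz hypothesis on $T_i$ in [17] is $\|T_i(x)-T_i(y)\|\le\mu_i\|x_{i+1}-y_{i+1}\|$ for all $x,y$. It forces $T_i$ to depend on $x_{i+1}$ alone (compare [3]). The next corollary therefore covers the mappings of [17], with $g_i$ and $h_i$ defined on $H$, as the algorithm requires.

**Corollary 9.** *Let $m=3$, let $T_i$ depend only on $x_{i+1}$, and let $T_i,g_i,h_i$ be relaxed cocoercive and Lipschitz. Put*
$$a_i=\theta(1,g_i),\qquad b_i=\theta(1,h_i)+\theta(\rho_i,T_i),$$
*and assume $a_i<1$ for all $i$.*

(i) *If $\Gamma<1$, then* (1) *has a unique solution. Algorithm 1 converges strongly to it whenever all three series $\sum_n\alpha_{i,n}$ diverge.*

(ii) *If $\Gamma=1$, the system is solvable, and* (H) *and statement* (c) *of Theorem 7 hold, then Algorithm 1 converges weakly to a solution.*

*The hypotheses of* [17, Theorem 4] *imply those of* (i).

*Proof.* Since projections are nonexpansive, (3) holds. If some $b_i$ vanish, increase them slightly while keeping $\Gamma<1$. Parts (i) and (ii) now follow from Theorems 8 and 7.

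Put $k_i=b_i/(1-a_i)$, using the original constants. Conditions (ii) and (iii) of [17, Theorem 4] say that the numbers
$$\Theta_{i,n}=\lambda_{i,n}-k_{i-1}\lambda_{i-1,n}$$
are nonnegative and that $\sum_n\Theta_{i,n}=\infty$ for each $i$. Hence each series $\sum_n\alpha_{i,n}$ diverges. For an $n$ with $\Theta_{1,n}>0$, we have
$$\lambda_{1,n}>k_3\lambda_{3,n}\ge k_3k_2\lambda_{2,n}\ge\Gamma\lambda_{1,n}.$$
Thus $\Gamma<1$. $\square$

For cocoercive systems, the criterion applies to all sequences in $[0,1]$.

**Corollary 10.** *Consider the systems* (1) *in which $g_i=h_i=I$ and $T_i$ is a function of $x_{i+1}$ satisfying*
$$\langle T_iu-T_iv,u-v\rangle\ge\frac{\rho_i}2\|T_iu-T_iv\|^2\qquad(u,v\in H).$$
*Algorithm 1 converges weakly to a solution, for every solvable system of this kind and every $x^0$, if and only if statement* (c) *of Theorem 7 holds with $\lambda_{i,n}=\alpha_{i,n}$.*

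*Proof.* The hypothesis says exactly that $I-\rho_iT_i$ is nonexpansive. These systems therefore belong to the class with $a_i=0$ and $b_i=1$, and they include its model systems. Since (H) is void, Theorem 7 applies. $\square$

The next corollary gives conditions that can be checked directly.

**Corollary 11.** *Let $\Gamma=1$ and assume* (H).

(i) *Suppose that there are $c>0$ and infinitely many disjoint intervals $J$ with the following two properties:*

- *$J$ is the union of $2m$ consecutive intervals $W$, each satisfying $\sum_{n\in W}\lambda_{i,n}\ge c$ for all $i$;*
- *$\prod_{n\in J}(1-\lambda_{j,n})\ge c$ for some $j$, which may depend on $J$.*

*Then statement* (a) *of Theorem 7 holds, with no further condition on the steps outside these intervals.*

(ii) *Suppose that, for some $j$ and $C>0$, we have $\sup_n\alpha_{j,n}<1$ and $\alpha_{j,n}\le C\alpha_{i,n}$ for all $i,n$. Then* (a) *holds if and only if $\sum_n\alpha_{j,n}=\infty$. In that case, for every solvable system in $\mathcal C(a,b)$,*
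$$R_n=O\Big(\Big(\sum_{k<n}\alpha_{j,k}\Big)^{-1/2}\Big).$$

*Proof.* (i) Let $J=[s,t)$ and consider the walks from $(i,t)$. Choose $k\in\{i,\dots,i+m-1\}$ congruent to $j$. With probability at least $c$, all $\eta_{k,n}$ with $n\in J$ vanish, and then $X_s\le k$.

In each interval $W$, the walk $X'$ moves with conditional probability at least $1-e^{-c}$. Hence $X'_s\ge i+2m$ with probability at least $(1-e^{-c})^{2m}$. By independence,
$$p(s,t)\ge c(1-e^{-c})^{2m},\tag{16}$$
and (d) follows.

(ii) Necessity follows from (6). For sufficiency, choose $\delta,C'>0$ such that $\lambda_{j,n}\le1-\delta$ and $\lambda_{j,n}\le C'\lambda_{i,n}$ for all $i,n$. Divide the steps into consecutive intervals $W$ with $1\le\sum_{n\in W}\lambda_{j,n}\le2$, and group these intervals $2m$ at a time.

Since $1-\lambda_{j,n}\ge e^{-\lambda_{j,n}/\delta}$, each group satisfies the conditions in (i) with $c=\min\{1/C',e^{-4m/\delta}\}$. By (16),
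$$\Lambda_n\ge c(1-e^{-c})^{2m}\Big(\frac1{4m}\sum_{k<n}\lambda_{j,k}-1\Big).$$
Theorem 7 gives both convergence and the rate. $\square$

For instance, $\alpha_{i,n}=(n+2)^{-s_i}$ is admissible for arbitrary exponents $s_i\in(0,1]$ whenever $\Gamma\le1$. When all $b_i>0$, the conditions of [17] exclude unequal exponents even for contractions.

**Example 12.** Let $a_i=0$ and $b_i=1$. Divide the steps into consecutive phases $k=1,2,\dots$ of lengths $L_k\ge1$. During phase $k$, put $\alpha_{i,n}=1/2$ if $i\equiv-k\pmod m$, and $\alpha_{i,n}=0$ otherwise. We claim that
$$\text{statement (a) of Theorem 7 holds}\iff\sum_k2^{-L_k}=\infty.$$

Put $\varepsilon_k=2^{-L_k}\le1/2$. A walk passes through the phases in decreasing order. If it enters phase $k$ at a level congruent to $-k$, it advances by one level with probability $1-\varepsilon_k$, and otherwise stays. At any other level it does not move during that phase.

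Suppose that $\sum\varepsilon_k=\infty$. For $k\ge m$, consider the interval formed by phases $k-m+1,\dots,k+m$. Two walks starting together at its right end rest until their level becomes active, in some phase $k'\in\{k+1,\dots,k+m\}$. With probability at least $4^{-m}$, both advance in each of the phases $k',\dots,k+1$.

Then, with conditional probability at least $2^{-m}\varepsilon_k$, the walk $X$ stays in phase $k$ while $X'$ advances in each of the phases $k,\dots,k-m+1$. Their distance is now $m$. Thus $p\ge8^{-m}\varepsilon_k$ on this interval. The series $\sum\varepsilon_k$ diverges along some residue class of $k$ modulo $2m$, and the corresponding intervals are disjoint. This proves (d).

Conversely, take any interval $[s,t)$, and let phase $k$ contain step $t-1$. Start both walks at a level congruent to $-(k-1)$. They rest during phase $k$. If both advance in every earlier phase contained in $[s,t)$, their distance never exceeds $1$. Hence $p(s,t)$ is at most twice the sum of $\varepsilon_j$ over the phases $j$ contained in $[s,t)$. It follows that $\Lambda_n\le2\sum_j\varepsilon_j$, which proves the claim.

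This upper bound persists if we insert, before each phase, one step with $\alpha_{i,n}=1/2$ for all $i$. Indeed, let $l\equiv-j$. A walk entering the original steps of phase $j$ at level $l$ or $l+1$ leaves them at $l+1$ with probability at least $1-\varepsilon_j$. The inserted step then takes it to $l+1$ or $l+2$, which is the corresponding pair of levels for phase $j-1$. Unless one of the walks fails to reach $l+1$ in some phase, their distance again stays at most $1$.

Taking $L_k=k$, we obtain sequences with values in $\{0,\tfrac12\}$ for which (a) fails, although
$$\sum_n\min_i\alpha_{i,n}(1-\alpha_{i,n})=\infty.$$

**Remark 13.**

(i) Suppose that $\lambda_{i,n}=\lambda_n$ for all $i$. The matrices of the test recursion are then simultaneously diagonalizable, with eigenvalues $1-\lambda_n+\lambda_n\omega$, where $\omega^m=-1$. Their squared moduli are $1-\lambda_n(1-\lambda_n)|1-\omega|^2$. Thus (c) reduces to the classical condition $\sum\lambda_n(1-\lambda_n)=\infty$.

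(ii) Condition (H) cannot simply be omitted. Take $H=K_i=\mathbb R$, $g_i=\frac32I$, $h_i=I$, $\rho_iT_i(x)=\frac32x_{i+1}$ and $\alpha_{i,n}=1$. Then $G_i(x)=-\frac12(x_i+x_{i+1})$, so we may take $a_i=b_i=\frac12$. We have $\lambda_{i,n}=\frac12$, and (c) holds by (i). However, $0$ is a solution, and $x^0=(1,\dots,1)$ gives $x^n=(-1)^nx^0$.

(iii) Weak convergence cannot be replaced by strong convergence in Theorem 7. Genel and Lindenstrauss [11] constructed a nonexpansive self-map $N$ of a bounded closed convex set $C\subset\ell^2$ such that some orbit of $\frac12(I+N)$ does not converge in norm. Take $K_i=H=\ell^2$, $g_i=h_i=I$, $\rho_iT_i(x)=(I-NP_C)x_{i+1}$ and $\alpha_{i,n}=\frac12$. If all components start at the initial point of that orbit, Algorithm 1 reproduces the orbit in each component.

## 5. Algorithms for common elements

Let $S_i:H\to H$ be nonexpansive. Let $\Omega$ be the set of solutions $x$ of (1) such that $S_ix_i=x_i$ for all $i$. The following extends [17, Algorithm 4] to $m$ components.

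**Algorithm 2.** *Given $x^0\in H^m$ and $\alpha_{i,n}\in[0,1]$, compute*
$$x_i^{n+1}=(1-\alpha_{i,n})x_i^n+\alpha_{i,n}S_iG_i(x^n),\qquad i=1,\dots,m,\quad n\ge0.$$

A map is *averaged* if it equals $(1-\sigma)I+\sigma N$ for some nonexpansive $N$ and some $\sigma\in(0,1)$. Replacing $S_i$ by $\frac12(I+S_i)$ makes it averaged without changing $\Omega$.

**Theorem 14.** *Let the system belong to $\mathcal C(a,b)$, and suppose that $\Omega\ne\emptyset$.*

(i) *If $\Gamma<1$ and $\sum_n\alpha_{i,n}=\infty$ for all $i$, then Algorithm 2 converges strongly to the only point of $\Omega$.*

(ii) *If $\Gamma=1$, each $S_i$ is averaged, and* (H) *and statement* (c) *of Theorem 7 hold, then Algorithm 2 converges weakly to a point of $\Omega$.*

*Proof.* The maps $\widetilde G_i=S_iG_i$ satisfy (3), which is the only property of $G$ used in the convergence proofs of Theorems 7 and 8. Hence Algorithm 2 converges, in the stated sense, to a fixed point $y$ of $\widetilde G$. Every $x^*\in\Omega$ is also a fixed point of $\widetilde G$. In case (i) the fixed point is unique, so $y=x^*$.

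In case (ii), fix $x^*\in\Omega$ and put $d_i=|y_i-x_i^*|_i$. Then
$$d_i=|S_iG_i(y)-x_i^*|_i\le|G_i(y)-x_i^*|_i\le a_id_i+(1-a_i)d_{i+1}.$$
Thus $d_i\le d_{i+1}$ for all $i$. All the $d_i$ are therefore equal, and both inequalities above are equalities.

By (13), an averaged map strictly decreases the distance to a fixed point at every point that it moves. Hence $S_iG_i(y)=G_i(y)$. It follows that $y_i=G_i(y)=S_iy_i$ for all $i$, so $y\in\Omega$. $\square$

## 6. Conclusion

We have characterized the relaxation sequences for which the parallel projection algorithm solves every solvable system in $\mathcal C(a,b)$, subject to (H) at the critical gain. For $\Gamma<1$, each sequence must have infinite sum, and nothing more is needed. For $\Gamma=1$, one linear recursion decides the question, and the lap index bounds the residual. For $\Gamma>1$, there are no such sequences.

One case is not settled here: $\Gamma=1$, with $a_i>0$ and $\sup_n\alpha_{i,n}=1$ for some $i$. The linear test remains necessary in that case, but Remark 13(ii) shows that it is not sufficient in general.
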